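\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\FF}{\mathcal F}
\newcommand{\XS}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
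\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Limit Laws for the Stochastic Haugazeau Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Haugazeau method computes the best approximation from
a possibly uncountable intersection of convex sets by sampling one
set at a time. We determine the asymptotic law of its error for
smooth nondegenerate semi-infinite constraints. The rescaled
optimality gap converges almost surely to a deterministic constant.
The rescaled error converges in distribution to the sum of two
independent vectors: one is Gaussian, and the other follows the
stationary law of an inconsistent random projection process.
Furthermore, although the method has no step size, it asymptotically
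anchors its iterates with Halpern's weight $1/n$, whatever the
geometry of the problem. The limits are computed explicitly for the
Chebyshev center of an ellipsoid.
\end{abstract}

\section{Introduction}

Let $\HH$ be a Euclidean space with scalar product
$\scal{\cdot}{\cdot}$ and norm $\norm{\cdot}$. Given $x$, $y$, and
$p$ in $\HH$, set $H(x,y)=\{u\in\HH\mid\scal{u-y}{x-y}\leq0\}$, and
let $Q(x,y,p)$ be the projection of $x$ onto $H(x,y)\cap H(y,p)$ when
this set is nonempty. Haugazeau \cite{Haug68} used $Q$ to project a
point onto a finite intersection of closed convex sets, and his
construction became a general tool in \cite{Baus01,Comb00}. Madariaga
\cite{Mada26} has recently extended it to arbitrary families of sets
by activating them at random. The basic form of his method, which he
uses to compute Chebyshev centers, is the following.

\begin{algorithm}\label{a:1}
Let $(Z_k)_{k\in K}$ be nonempty closed convex subsets of $\HH$ such
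that $(k,x)\mapsto\proj_{Z_k}x$ is measurable. Let $(k_n)_{n\geq0}$
be independent copies of a $K$-valued random variable, also denoted
by $k$, and suppose that $Z=\{x\in\HH\mid x\in Z_k\text{ a.s.}\}$ is
nonempty. Given $x_0\in\HH$, iterate
\begin{equation}
x_{n+1}=Q\bigl(x_0,x_n,\proj_{Z_{k_n}}x_n\bigr).
\end{equation}
\end{algorithm}

It is proved in \cite{Mada26} that $x_n\to z=\proj_Zx_0$ almost
surely, with no rate. We ask for the limit theorem that goes with
this law of large numbers: \emph{what is the asymptotic distribution
of $x_n-z$?} We answer in the following setting, which is modeled on
the Chebyshev center problem. The hypotheses are in the spirit of the
usual nondegeneracy conditions of semi-infinite programming
\cite{Hett93}. Gradients $\nabla$ are taken in the first variable.

\begin{problem}\label{p:1}
In Algorithm~\ref{a:1}, let $Z_k=\{x\mid g(x,k)\leq0\}$, where
$g(\cdot,k)\colon\HH\to\RR$ is convex, and set $d=z-x_0$. Suppose
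that there are integers $q\geq2$ and $m,m'\geq0$ with $m+m'\geq1$, a
closed ball $\mathbb B$ centered at $z$, and disjoint measurable sets
$K_1,\dots,K_q\subset K$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $k\notin K_1\cup\dots\cup K_q$, then $\mathbb B\subset Z_k$.
\item Each $K_i$ has coordinates $k=(\xi,\eta)$, with origin $o_i$,
that identify it with a box
$[-\epsilon_0,\epsilon_0]^m\times[0,\epsilon_0]^{m'}$. In these
coordinates the law of $k$ has a strictly positive $C^2$ density
$f_i$, and $g$ is $C^4$ on $\mathbb B\times K_i$. Moreover
$g(z,o_i)=0$ and, for some $c>0$, $g(z,k)\leq-c\,\omega(k)$ on $K_i$,
where $\omega(k)=\norm{\xi}^2+\norm{\eta}$.
\item The vectors $u_i=-\nabla g(z,o_i)$ are linearly independent,
and $d=\sum_i\mu_iu_i$ with every $\mu_i>0$.
\end{enumerate}
Set $\gamma=m/2+m'$ and $\beta=1/(\gamma+1)$. The task is to describe
$x_n-z$ as $n\to+\infty$.
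\end{problem}

Thus a sampled constraint has slack at most $\tau$ at $z$ with
probability of order $\tau^\gamma$, and the constraints that are
active at $z$ are almost surely never drawn. Our main result,
Theorem~\ref{t:1}, provides a deterministic constant $\ell>0$ such
that
\begin{equation}
n^\beta\bigl(\norm{z-x_0}^2-\norm{x_n-x_0}^2\bigr)\to\ell\ \text{ a.s.}
\quad\text{and}\quad
n^\beta(x_n-z)\Rightarrow\ell X+G,
\end{equation}
where $\Rightarrow$ denotes convergence in distribution. The vector
$X$ lies in the span of the active normals, and its law is the
invariant measure of a process of random projections onto
half-spaces with no common point. The vector $G$ is Gaussian,
orthogonal to these normals, and independent of $X$. We also show
that the cut made at iteration $n$ is discounted at iteration $n'>n$
by a factor asymptotic to $n/n'$. This is the discount in Halpern's
anchored iteration \cite{Halp67} with parameter $1/n$, and it depends
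on none of the data, not even on $\gamma$.

The closest quantitative work on Haugazeau's method is that of Pang
\cite{Pang15}. For finitely many linearly regular constraints under
greedy or cyclic control, he obtains the rates $O(1/n)$ for the value
and $O(1/\sqrt n)$ for the iterates, and he shows that the first one
is attained. Rates for other methods with sampled constraints
typically rest on an error bound
$\EE\dist^2(x,Z_k)\geq c\dist^2(x,Z)$ \cite{Nedi11,Wang15} or on a
square-integrable Lagrange multiplier \cite{Ferc19}. Neither is
available in Problem~\ref{p:1}, where the multiplier is carried by a
null set. Gaussian limits along the active manifold are known when
the objective is sampled and the constraints are given \cite{Duch21},
and invariant measures of inconsistent random projections are studied
in \cite{Herm23}. We know of no earlier limit law for a method of
Haugazeau type. Two standard techniques are borrowed below:
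contraction on average \cite{Diac99} and averaging by means of a
Poisson equation \cite{Benv90}. The theorems of stochastic
approximation do not apply directly, since no gain sequence is
prescribed and the probability of moving vanishes as $x_n\to z$.

Section~\ref{s:2} introduces the limiting process and analyzes one
iteration. The limit theorem is proved in Section~\ref{s:3}.
Section~\ref{s:4} applies it to the estimation of $\dist(x_0,Z)$, and
Section~\ref{s:5} to Chebyshev centers.

\section{Notation and background}\label{s:2}

\subsection{Notation}

The setting is that of Problem~\ref{p:1}. The letters $c$ and $C$
denote deterministic strictly positive constants that may change from
line to line, and $t_+=\max\{t,0\}$. We set
$\FF_n=\sigma(k_0,\dots,k_{n-1})$ and $\EE_n=\EE(\cdot\mid\FF_n)$. We
write $U_n=\Ot(n^\theta)$ if, almost surely,
$n^{-\theta-\varepsilon}U_n\to0$ for every $\varepsilon>0$.

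Let $V=\operatorname{span}\{u_1,\dots,u_q\}$ and $W=V^\perp$, with
projectors $P_V$ and $P_W$. Set
\begin{equation}
\psi_i(y)=-\scal{u_i}{y},\qquad
\theta_i=\scal{u_i}{d}/\norm d^2,\qquad
\bar u_i=u_i-\theta_id,\qquad p_i=\norm{\bar u_i}^2 .
\end{equation}
Then $p_i>0$ and $\sum_i\mu_i\theta_i=1$. The vectors $\bar u_i$ span
$V\cap d^\perp$ and, up to scaling, their only linear relation is
$\sum_i\mu_i\bar u_i=0$. Since $\sum_i\mu_i\psi_i(y)=-\scal dy$,
compactness of the unit sphere of $V$ gives
\begin{equation}\label{e:max}
\scal dy\leq0\quad\Longrightarrow\quad
\max_i\psi_i(y)\geq c\norm{P_Vy}.
\end{equation}
With all derivatives evaluated at $(z,o_i)$, put
\begin{equation}
\Gamma_i=\nabla^2g,\quad D_i=\partial_\xi\nabla g,\quad
A_i=-\partial^2_\xi g,\quad
\sigma_i(k)=\tfrac12\scal{A_i\xi}{\xi}-\scal{\partial_\eta g}{\eta}.
\end{equation}
By (b), $\partial_\xi g=0$, $A_i$ is positive definite, and
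$\sigma_i$, $\omega$, and $-g(z,\cdot)$ are comparable on $K_i$. The
operator $J_i=\Gamma_i+D_iA_i^{-1}D_i^*$ is positive semidefinite. If
$m=0$, terms containing $D_i$ are zero.

We regard $\sigma_i$ as a function on $\RR^m\times\RR_+^{m'}$ and set
$\kappa_i=f_i(o_i)\vol\{\sigma_i\leq1\}$. By scaling, $\sigma_i$ maps
the measure $f_i(o_i)\,dk$ to $\kappa_i\gamma\tau^{\gamma-1}d\tau$.
For $j\geq1$, define
\begin{equation}\label{e:M}
M_{i,j}(y)=f_i(o_i)\int\bigl(\psi_i(y)-\sigma_i(k)\bigr)_+^j\,dk
=\frac{j!\,\kappa_i\,\psi_i(y)_+^{\gamma+j}}
{(\gamma+1)\cdots(\gamma+j)}.
\end{equation}
As $\partial_\xi\sigma_i=A_i\xi$, integration by parts yields, for
$j\geq0$,
\begin{equation}\label{e:ibp}
f_i(o_i)\int_{\{\sigma_i<\psi_i(y)\}}
\bigl(\psi_i(y)-\sigma_i(k)\bigr)^j\,\xi\xi^*\,dk
=\frac{M_{i,j+1}(y)}{j+1}A_i^{-1}.
\end{equation}

\subsection{Preliminary results}

\begin{lemma}[{\cite[Theorems~3.1 and 4.3]{Mada26}}]\label{l:conv}
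Almost surely, $Z\subset H(x_0,x_n)$ for every $n$,
$(\norm{x_n-x_0})_{n\geq0}$ is nondecreasing, and $x_n\to z$.
\end{lemma}

The next facts are classical. By localization, conditional moments
need only be finite.

\begin{lemma}[{\cite{Robb71}, \cite[Chapters~2 and 3]{Hall80}}]
\label{l:mart}\
\begin{enumerate}
\item\label{l:marti} A nonnegative adapted sequence $(U_n)$ such that
$\sum_n(\EE_nU_{n+1}-U_n)_+<+\infty$ a.s.\ converges a.s.
\item\label{l:martii} Let $N_n$ be $\FF_{n+1}$-measurable with
$\EE_nN_n=0$. If $\sum_n\EE_nN_n^2<+\infty$ a.s., then $\sum_nN_n$
converges a.s. Hence, by Kronecker's lemma, if
$\EE_nN_n^2=\Ot(n^{2\theta-1})$ with $\theta>0$, then
$\sum_{j<n}N_j=\Ot(n^\theta)$.
\item\label{l:martiii} For $j<n$, let $N_{j,n}$ be an
$\FF_{j+1}$-measurable vector with $\EE_jN_{j,n}=0$ and
$\norm{N_{j,n}}\leq\delta_{j,n}$, where $\delta_{j,n}$ is
$\FF_j$-measurable. Suppose that, in probability,
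$\max_j\delta_{j,n}\to0$ and $\sum_j\EE_jN_{j,n}N_{j,n}^*\to\Sigma$,
with $\Sigma$ deterministic. Then
$\sum_jN_{j,n}\Rightarrow\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{lemma}

We now define the limiting process. It lives on the affine space
$\XS=\{\chi\in V\mid\scal d\chi=-1/2\}$. For $\tau>0$, the projector
of $\XS$ onto its half-space $\{\psi_i\leq\tau\}$ is
\begin{equation}
T_{i,\tau}\chi=\chi+\bigl(\psi_i(\chi)-\tau\bigr)_+\bar u_i/p_i .
\end{equation}
These half-spaces have no common point, as $\sum_i\mu_i\psi_i=1/2$ on
$\XS$. Let $(X_t)_{t\geq0}$ be obtained by applying $T_{i,\tau}$ at
time $t$ for each point $(t,i,\tau)$ of a Poisson process of
intensity $\kappa_i\gamma\tau^{\gamma-1}dt\,d\tau$. This is a pure
jump Markov process. Its semigroup is denoted by $(\mathcal P_t)$ and
its generator is
\begin{equation}
Lf(\chi)=\sum_i\kappa_i\int_0^{+\infty}
\bigl(f(T_{i,\tau}\chi)-f(\chi)\bigr)\gamma\tau^{\gamma-1}d\tau .
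\end{equation}
Note that $\norm\chi\geq c$ on $\XS$. Let $\LL$ be the class of
functions $f$ on $\XS$ such that
$|f(\chi)-f(\chi')|\leq C(\norm\chi+\norm{\chi'})^p\norm{\chi-\chi'}$
for some $C$ and $p\geq0$.

\begin{lemma}\label{l:proc}
The process $(X_t)$ has a unique invariant probability measure $\pi$.
All moments of $\pi$ are finite, and the following hold.
\begin{enumerate}
\item\label{l:proci} If $\varphi$ is $1$-Lipschitz, then so is
$\mathcal P_t\varphi$, and
$\sup_{\XS}|\mathcal P_t\varphi-\pi(\varphi)|\leq Ce^{-ct}$ for
$t\geq1$.
\item\label{l:procii} For every $\varphi\in\LL$, there is $f\in\LL$
such that $Lf=\pi(\varphi)-\varphi$.
\item\label{l:prociii} There is $\ell\in\left]0,+\infty\right[$ such
that, for every $i$,
\begin{equation}\label{e:ell}
\ell^{-(\gamma+1)}=(\gamma+1)\sum_{j=1}^q\frac{\pi(M_{j,2})}{p_j}
=\frac{\pi(M_{i,1})}{\mu_ip_i}.
\end{equation}
\end{enumerate}
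\end{lemma}

\begin{proof}
With $\delta=(\psi_i(\chi)-\tau)_+$, we have
\begin{equation}\label{e:sq}
\norm{T_{i,\tau}\chi}^2-\norm\chi^2
=\delta\bigl(\delta-2\psi_i(\chi)+\theta_i\bigr)/p_i .
\end{equation}
This is always at most $C$. By \eqref{e:max}, it is at most
$-c\norm\chi^2$ if $\norm\chi$ is large, $i$ maximizes
$\psi_i(\chi)$, and $\tau\leq\psi_i(\chi)/2$. The total jump rate is
at most $C\norm\chi^\gamma$. Therefore
$L\norm\cdot^{2p}\leq C_p-c_p\norm\cdot^{2p+\gamma}$ for every
integer $p\geq1$. So the process does not explode and, by Dynkin's
formula and Jensen's inequality, $\phi(t)=\EE\norm{X_t}^{2p}$
satisfies $\phi'\leq C_p-c_p\phi^{1+\gamma/(2p)}$. Hence, for every
starting point $\chi$,
\begin{equation}\label{e:mom}
\sup_{t\geq0}\EE\norm{X_t}^{2p}\leq C_p\norm\chi^{2p}
\quad\text{and}\quad
\sup_{t\geq1}\EE\norm{X_t}^{2p}\leq C_p .
\end{equation}

Let $(X_t)$ and $(X'_t)$ start from $\chi$ and $\chi'$ and use the
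same Poisson points. Set $Y_t=X_t-X'_t$. We claim that
\begin{equation}\label{e:contr}
\EE\norm{Y_t}^2\leq Ce^{-ct}\norm{\chi-\chi'}^2 .
\end{equation}
A point of type $i$ replaces $Y$ by
$Y-\vartheta\scal Y{\bar u_i}\bar u_i/p_i$ for some
$\vartheta\in[0,1]$. Thus $\norm Y^2$ drops by at least the squared
length of the jump of $Y$. If $X$ jumps by $\delta\bar u_i/p_i$ with
$\delta>0$, we can take
$\vartheta\geq\min\{1,\delta/|\scal Y{\bar u_i}|\}$.

For $T>1$, write $X_T-X_1=\sum_iN_i\bar u_i$, where $N_i\geq0$
collects the jumps of type $i$. By \eqref{e:mom}, there is $R$,
independent of $T$, $\chi$, and $\chi'$, such that
$\max\{\norm{X_1},\norm{X_1'},\norm{X_T}\}\leq R$ with probability at
least $3/4$. On that event, $(N_i)_i$ is within distance $CR$ of the
line spanned by $(\mu_i)_i$. Since $\max_i\psi_i\geq c$ on $\XS$,
jumps with $\delta\geq c/2$ occur at a rate that is bounded away from
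zero. We can therefore fix $T$ so large that, with probability at
least $1/2$, the above event holds and $\min_iN_i\geq1$. By
\eqref{e:mom} and Markov's inequality, we can then fix $S$ such that,
with probability at least $1/4$, in addition the two processes make
at most $S$ jumps during $[1,T]$.

On this last event, put $\Delta^2=\norm{Y_1}^2-\norm{Y_T}^2$. Then
$\norm{Y_t-Y_1}\leq\sqrt S\Delta$ on $[1,T]$. Each type $i$ has a
jump with $\delta\geq p_i/S$, hence with $\vartheta\geq c$, and just
before it $|\scal Y{\bar u_i}|\leq C\Delta$. Consequently
$|\scal{Y_1}{\bar u_i}|\leq C\Delta$ for every $i$, which gives
$\Delta\geq c\norm{Y_1}$. As $\norm{Y_t}$ is nonincreasing,
$\EE\norm{Y_T}^2\leq(1-c)\norm{Y_0}^2$, and \eqref{e:contr} follows
from the Markov property.

By \eqref{e:contr}, $\mathcal P_t$ is a strict contraction for the
quadratic Wasserstein distance when $t$ is large. Together with
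\eqref{e:mom}, this gives the existence and uniqueness of $\pi$ and
the finiteness of its moments.

\ref{l:proci}: The first claim holds because $\norm{Y_t}$ is
nonincreasing. For the second, use \eqref{e:mom} at time $1$ and
\eqref{e:contr} on $[1,t]$.

\ref{l:procii}: By \eqref{e:mom}, \eqref{e:contr}, and
Cauchy--Schwarz,
$|\mathcal P_t\varphi(\chi)-\mathcal P_t\varphi(\chi')|\leq
Ce^{-ct}(\norm\chi+\norm{\chi'})^p\norm{\chi-\chi'}$. Thus
$f=\int_0^{+\infty}(\mathcal P_t\varphi-\pi(\varphi))\,dt$ lies in
$\LL$. The backward equation
$\partial_t\mathcal P_t\varphi=L\mathcal P_t\varphi$ gives
$Lf=\pi(\varphi)-\varphi$.

\ref{l:prociii}: We have $\pi(Lf)=0$ for every polynomial $f$. Linear
functions give $\sum_i\pi(M_{i,1})\bar u_i/p_i=0$. Hence
$\pi(M_{i,1})/(\mu_ip_i)$ is a number $\kappa$ independent of $i$. It
is strictly positive because $\max_i\psi_i>0$ on $\XS$. Now take
$f=\norm\cdot^2$. Since $2\psi_iM_{i,1}=(\gamma+2)M_{i,2}$,
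\eqref{e:sq} gives
$(\gamma+1)\sum_i\pi(M_{i,2})/p_i=\kappa\sum_i\mu_i\theta_i=\kappa$.
\end{proof}

We turn to a single iteration. To a point $x\in\HH$ we attach
\begin{equation}\label{e:coord}
\begin{gathered}
y=x-z,\qquad r=\norm y,\qquad v=\norm{P_Vy},\qquad w=P_Wy,\\
s=\scal{z-x}{x-x_0},\qquad e=\norm d^2-\norm{x-x_0}^2 .
\end{gathered}
\end{equation}
These quantities satisfy
\begin{equation}\label{e:id}
e=2s+v^2+\norm w^2\qquad\text{and}\qquad-2\scal dy=e+r^2 .
\end{equation}
In the next two lemmas, $s>0$ and $e\leq\bar e$, where $\bar e$ is a
sufficiently small constant. Then $r^2\leq e\leq Cv$ by \eqref{e:id}.
We set $x^+=Q(x_0,x,\proj_{Z_k}x)$ and $B=[g(x,k)>0]$, and we mark
with $^+$ the quantities attached to $x^+$. We denote by $a$ the
coefficient of $x-x_0$ when $x^+-x_0$ is written as a combination of
$x-x_0$ and $\proj_{Z_k}x-x$, with $a=1$ outside $B$.

\begin{lemma}\label{l:step}
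We have $e-e^+=\norm{x^+-x}^2$, $s^+=a(s+\varsigma)$, and
$w^+=a(w+\zeta)$, where $a\geq1/2$, $\varsigma\geq0$, and the
following hold.
\begin{enumerate}
\item\label{l:stepi} $\PP(B)\leq Cv^\gamma$,
$|a-1|+\norm{x^+-x}\leq Cv\one_B$, and
$\norm\zeta\leq Cv^{3/2}\one_B$.
\item\label{l:stepii} There is an event $E\subset B$ with
$\PP(E)\geq cv^\gamma$ on which $\varsigma\geq cv^2$ and
$e-e^+\geq cv^2$.
\item\label{l:stepiii} $\scal w{\EE\zeta}\leq Cv^{\gamma+2}\norm w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:stepi}: Outside $B$, $x^+=x$. On $B$, $k$ lies in some $K_i$,
where $g(x,k)=g(z,k)+\psi_i(y)+O(r\sqrt{\omega(k)}+r^2)$. Hence
$g(x,k)>0$ forces $\omega(k)\leq Cv$ and $g(x,k)\leq Cv$. In
particular, $\PP(B)\leq Cv^\gamma$.

Set $\tilde x=\proj_{Z_k}x$ and $h=-\nabla g(\tilde x,k)$. Then
$\norm{\tilde x-z}\leq r$, $h=u_i+O(\sqrt v)$, and
$\tilde x-x=\delta h$ with $\delta>0$. Convexity and Taylor's formula
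give $0\leq g(x,k)-\delta\norm h^2\leq C\delta^2$, so $\delta=O(v)$.
Let $\bar h$ be the projection of $h$ onto $(x-x_0)^\perp$. Then
$\bar h=\bar u_i+O(\sqrt v)$. Put
\begin{equation}\label{e:ab}
b=\frac{\delta\norm h^2}{\norm{\bar h}^2}
=\frac{g(x,k)}{\norm{\bar h}^2}+O(v^2)
\quad\text{and}\quad
a=1-\frac{b\scal h{x-x_0}}{\norm{x-x_0}^2}=1+O(v).
\end{equation}
The point $x+b\bar h=x_0+a(x-x_0)+bh$ lies on the boundaries of both
$H(x_0,x)$ and $H(x,\tilde x)$, and $a,b>0$. It is therefore $x^+$.
The three identities follow, with
\begin{equation}
\varsigma=(b/a)\scal{z-\tilde x}h\geq-(b/a)\,g(z,k)
\quad\text{and}\quad\zeta=(b/a)P_Wh,
\end{equation}
the inequality being due to convexity. Since $P_Wu_i=0$, we obtain
\ref{l:stepi}.

\ref{l:stepii}: By \eqref{e:max}, some $i$ satisfies
$\psi_i(y)\geq cv$. On $K_i$, convexity gives
$g(x,k)\geq g(z,k)+\scal{\nabla g(z,k)}y\geq
cv-C\omega(k)-C\sqrt{v\omega(k)}$. Take
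$E=[k\in K_i,\ c'v\leq\omega(k)\leq2c'v]$ with $c'$ small.

\ref{l:stepiii}: For $k\in K_i$ with $\omega(k)\leq Cv$, we have
\begin{equation}
g(x,k)=\tilde g(k)+O(v^{3/2})\quad\text{and}\quad
P_Wh=-P_W(\Gamma_iy+D_i\xi)+O(v),
\end{equation}
where $\tilde g(k)=g(x,o_i)+\scal y{D_i\xi}-\sigma_i(k)$. The
function $\tilde g_+$ is $O(v)$, vanishes unless $\omega(k)\leq Cv$,
and is symmetric in $\xi$ about $A_i^{-1}D_i^*y$. Since
$f_i(k)=f_i(o_i)+O(\sqrt v)$, we get
\begin{equation}
\EE\bigl(\zeta\one_{[k\in K_i]}\bigr)
=-\frac{f_i(o_i)}{p_i}\Bigl(\int\tilde g_+\,dk\Bigr)P_WJ_iy
+O(v^{\gamma+2}).
\end{equation}
The integral is $O(v^{\gamma+1})$, and
$\scal w{J_iy}\geq\scal w{J_iP_Vy}\geq-Cv\norm w$.
\end{proof}

The errors in the next lemma are measured by $r$, which could a
priori be as large as $\sqrt v$. It will be used once we know that
$r$, $v$, and $e$ are of nearly the same size.

\begin{lemma}\label{l:fine}
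For $k\in K_i$, set $\hat g=\psi_i(y)-\sigma_i(k)$. Then the
following hold.
\begin{enumerate}
\item\label{l:finei} $x^+-x=\hat g_+\bar u_i/p_i+O(r^{3/2})$,
$1-a=\hat g_+\theta_i/p_i+O(r^{3/2})$, and
$\zeta=-\hat g_+P_WD_i\xi/p_i+O(r^2)$. All the terms vanish unless
$\omega(k)\leq Cr$.
\item\label{l:fineii} There are vectors $\nu_1,\dots,\nu_q\in W$,
independent of $x$, such that
\begin{equation}
\EE\zeta=\sum_i\frac{M_{i,1}(y)}{p_i}
\bigl(\psi_i(y)\nu_i-P_WJ_iy\bigr)+O(r^{\gamma+9/4}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Both $g(x,k)_+$ and $\hat g_+$ vanish unless $\omega(k)\leq Cr$. In
that region,
\begin{equation}\label{e:tay}
\begin{aligned}
g(x,k)&=\hat g+g_1+O(r^2),\quad\text{where }
g_1=\scal y{D_i\xi}+\phi_i(k),\\
-P_Wh&=P_W\bigl(D_i\xi+\Gamma_iy
+\hat g_+\Gamma_iu_i/\norm{u_i}^2+\phi_i'(k)\bigr)+O(r^{3/2}),\\
f_i(k)/\norm{\bar h}^2&=(f_i(o_i)/p_i)\bigl(1+\phi_i''(\xi)\bigr)+O(r).
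\end{aligned}
\end{equation}
Here $\phi_i$ collects the Taylor monomials of $g(z,\cdot)$ of types
$\xi^3$ and $\xi\eta$, $\phi_i'$ collects those of
$\nabla g(z,\cdot)$ of types $\xi^2$ and $\eta$, and $\phi''_i$ is a
linear form. None of them depends on $x$. Now \ref{l:finei} follows
from \eqref{e:ab}.

\ref{l:fineii}: We have
$(\hat g+g_1)_+=\hat g_++g_1\one_{\{\hat g>0\}}$, except on the set
$\{|\hat g|\leq Cr^{3/2}\}$, where the difference is $O(r^{3/2})$.
That set has volume $O(r^{\gamma+1/4})$ because $\gamma\geq1/2$.
Multiply the expansions \eqref{e:tay} and integrate. The leading term
$\hat g_+P_WD_i\xi$ is odd in $\xi$ and drops out. Up to
$O(r^{\gamma+9/4})$, what remains is $-(f_i(o_i)/p_i)P_W$ applied to
\begin{equation}\label{e:nu}
\int_{\{\hat g>0\}}\bigl(\scal y{D_i\xi}D_i\xi+\hat g\,\Gamma_iy\bigr)dk
+\int_{\{\hat g>0\}}\Bigl((\phi_i+\hat g\phi_i'')D_i\xi
+\hat g\phi_i'+\frac{\hat g^2\Gamma_iu_i}{\norm{u_i}^2}\Bigr)dk .
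\end{equation}
By \eqref{e:ibp}, the first integral is $M_{i,1}(y)J_iy/f_i(o_i)$. By
scaling, the second is $\psi_i(y)_+^{\gamma+2}$ times a fixed vector,
and this defines $\nu_i$.
\end{proof}

\section{Asymptotic analysis}\label{s:3}

We index by $n$ the quantities of Section~\ref{s:2} associated with
$(x,k)=(x_n,k_n)$. Let us check that Lemmas~\ref{l:step} and
\ref{l:fine} eventually apply. Almost surely, $z$ is interior to
every $Z_{k_n}$. If $x_{n+1}\neq x_n$, the optimality conditions for
$Q$ give $x_{n+1}-x_0=a(x_n-x_0)+b(\tilde x_n-x_n)$ with $a\geq0$ and
$b>0$, and complementary slackness gives
$s_{n+1}=as_n+b\scal{z-\tilde x_n}{\tilde x_n-x_n}>0$. In view of
Lemma~\ref{l:conv}, the events
$[s_{n_0}>0,\ e_{n_0}\leq\bar e]\in\FF_{n_0}$ thus increase to an
almost sure event. It suffices to prove the results conditionally on
each of them. We therefore assume that the two lemmas apply for all
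$n\geq n_0$, and sums over iterations start at $n_0$.

The first step is to find the scale of the error. The bound
$r_n^2\leq e_n$ loses a square root, which we recover by comparing
$w_n$ with the slack $s_n$ of $z$ in $H(x_0,x_n)$.

\begin{lemma}\label{l:scale}
Almost surely, $cn^{-\beta}\leq s_n\leq e_n\leq Cn^{-\beta}$ for all
large $n$. Moreover, $r_n=\Ot(n^{-\beta})$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:step}\ref{l:stepii} gives
$\sum_n\EE v_n^{\gamma+2}\leq C\sum_n\EE(e_n-e_{n+1})<+\infty$.
Hence, if $U_n$ is $\FF_{n+1}$-measurable and
$|U_n|\leq Cv_n\one_{B_n}$, the series $\sum_n(U_n-\EE_nU_n)$
converges a.s. For any strictly positive sequence $(t_n)$, the
sequence $\tilde t_n=t_n\exp(-\sum_{j\geq n}(U_j-\EE_jU_j))$ then
satisfies
\begin{equation}\label{e:tilt}
\tilde t_n/t_n\to1\quad\text{and}\quad
\log(\tilde t_n/\tilde t_{n+1})=\log(t_n/t_{n+1})-U_n+\EE_nU_n .
\end{equation}

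\emph{Upper bound on $e_n$.} Since $e_n\leq Cv_n$, we have
$\log(e_n/e_{n+1})\geq U_n:=cv_n\one_{E_n}$, and
$\EE_nU_n\geq ce_n^{\gamma+1}$. By \eqref{e:tilt},
$\tilde e_{n+1}^{-(\gamma+1)}-\tilde e_n^{-(\gamma+1)}\geq c$ for
large $n$. So $e_n\leq Cn^{-\beta}$ eventually.

\emph{Lower bound on $s_n$.} For every constant $S>0$,
\begin{equation}
\log\frac{s_n}{s_{n+1}}=-\log a_n-\log\Bigl(1+\frac{\varsigma_n}{s_n}\Bigr)
\leq U_n:=Cv_n\one_{B_n}-\log(1+cSv_n)\one_{E_n\cap[v_n\geq Ss_n]}.
\end{equation}
As $v_n\to0$, eventually
$\EE_nU_n\leq v_n^{\gamma+1}(C-cS\one_{[v_n\geq Ss_n]})$, with $c$
and $C$ independent of $S$. Fixing $S=C/c$, we get
$\EE_nU_n\leq C(Ss_n)^{\gamma+1}$. By \eqref{e:tilt},
$\tilde s_{n+1}^{-(\gamma+1)}-\tilde s_n^{-(\gamma+1)}\leq C$ for
large $n$. So $s_n\geq cn^{-\beta}$ eventually.

\emph{Bound on $v_n$.} By \eqref{e:id} and Lemma~\ref{l:step},
\begin{align}
v_{n+1}^2-v_n^2
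&\leq e_{n+1}-e_n+2|1-a_n|s_n+2\norm{w_n}\,\norm{w_{n+1}-w_n}\notag\\
&\leq v_n^2\bigl(-c\one_{E_n}+C\sqrt{e_n/v_n}\,\one_{B_n}\bigr).
\end{align}
Let $p\geq2$ be an integer. Since $e_n/v_n\leq C$, taking $p$th
powers and using Young's inequality yields
\begin{equation}
\EE_nv_{n+1}^{2p}\leq v_n^{2p}
+v_n^{2p+\gamma}\bigl(-c+C_p\sqrt{e_n/v_n}\bigr)
\leq(1-cv_n^\gamma/2)v_n^{2p}+C'_pe_n^{2p+\gamma}.
\end{equation}
Now $nv_n^\gamma\to+\infty$, because $v_n\geq cs_n$, and
$\sum_nn^{(2p-2)\beta}e_n^{2p+\gamma}<+\infty$. By
Lemma~\ref{l:mart}\ref{l:marti}, $n^{(2p-2)\beta}v_n^{2p}$ converges.
As $p$ is arbitrary, $v_n=\Ot(n^{-\beta})$.

\emph{Bound on $w_n$.} Set $R_n=w_n/s_n$. The factor $a_n$ cancels in
this ratio: $R_{n+1}=(R_n+\zeta_n/s_n)/(1+\varsigma_n/s_n)$.
Eventually $v_n^2\leq s_n$, and then
$(1+\varsigma_n/s_n)^{-2}\leq1-c(v_n^2/s_n)\one_{E_n}$. We also have
$\norm{R_n+\zeta_n/s_n}^2\geq\norm{R_n}^2/2-\norm{\zeta_n}^2/s_n^2$.
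Hence, by Lemma~\ref{l:step},
\begin{equation}
\EE_n\norm{R_{n+1}}^2-\norm{R_n}^2\leq
\frac{v_n^{\gamma+2}}{s_n}\bigl(C\norm{R_n}-c\norm{R_n}^2\bigr)
+\frac{Cv_n^{\gamma+3}}{s_n^2}
\leq\frac{C'v_n^{\gamma+3}}{s_n^2}=\Ot(n^{-1}).
\end{equation}
By Lemma~\ref{l:mart}\ref{l:marti}, $n^{-\varepsilon}\norm{R_n}^2$
converges for every $\varepsilon>0$. Thus $w_n=\Ot(n^{-\beta})$.
\end{proof}

Set $\chi_n=\proj_{\XS}(y_n/e_n)$. By \eqref{e:id} and
Lemma~\ref{l:scale},
\begin{equation}\label{e:chi}
\chi_n=\Ot(1),\quad P_Vy_n=e_n\bigl(\chi_n+\Ot(n^{-\beta})\bigr),\quad
M_{i,j}(y_n)=e_n^{\gamma+j}\bigl(M_{i,j}(\chi_n)+\Ot(n^{-\beta})\bigr).
\end{equation}
We show next that $(\chi_n)$ follows the process $(X_t)$, with
iteration $n$ lasting $e_n^\gamma$ units of time. The one-step errors
below are bounded by functions of $r_n$ and $e_n$, so they pass
through $\EE_n$. On the event $[r_n^{3/2}\leq e_n]\in\FF_n$ we have
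$e_{n+1}\geq e_n/2$, which makes all conditional moments finite.
Almost surely this event holds for all large $n$, and we tacitly
discard from sums the finitely many terms for which it fails.

\begin{lemma}\label{l:avg}
Let $f\in\LL$ and $\varphi\in\LL$. Then the following hold.
\begin{enumerate}
\item\label{l:avgi}
$\EE_nf(\chi_{n+1})-f(\chi_n)
=e_n^\gamma\bigl(Lf(\chi_n)+\Ot(n^{-\beta/2})\bigr)$. The error is
uniform over all $1$-Lipschitz functions $f$.
\item\label{l:avgii}
$\sum_{j<n}\bigl(\varphi(\chi_j)-\pi(\varphi)\bigr)=\Ot(n^{1-\beta/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:avgi}: If $k_n\in K_i$, then Lemma~\ref{l:fine}\ref{l:finei}
and $e_{n+1}=e_n-O(r_n^2)$ give
\begin{equation}
\chi_{n+1}=T_{i,\sigma_i(k_n)/e_n}\chi_n
+O\bigl((r_n/e_n)^2\sqrt{r_n}\bigr)\one_{[\omega(k_n)\leq Cr_n]}.
\end{equation}
Nothing moves outside the region $\omega\leq Cr_n$. That region has
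probability $O(r_n^\gamma)$, and $f_i=f_i(o_i)+O(\sqrt{r_n})$ on it.
Finally, $\sigma_i/e_n$ maps $f_i(o_i)\,dk$ to
$e_n^\gamma\kappa_i\gamma\tau^{\gamma-1}d\tau$.

\ref{l:avgii}: Take $f$ as in Lemma~\ref{l:proc}\ref{l:procii} and
set $U_j=e_j^{-\gamma}(f(\chi_{j+1})-f(\chi_j))$. By \ref{l:avgi},
$\EE_jU_j=\pi(\varphi)-\varphi(\chi_j)+\Ot(j^{-\beta/2})$. Since
$(e_j^{-\gamma})$ is nondecreasing and $f(\chi_j)=\Ot(1)$, summation
by parts gives $\sum_{j<n}U_j=\Ot(n^{1-\beta})$. Since $U_j$ vanishes
outside $B_j$, $\EE_jU_j^2=\Ot(j^{1-\beta})$. Hence
Lemma~\ref{l:mart}\ref{l:martii} gives
$\sum_{j<n}(U_j-\EE_jU_j)=\Ot(n^{1-\beta/2})$.
\end{proof}

The Gaussian part of the limit is described by the following two
operators on $W$ and function from $\XS$ to $W$:
\begin{equation}\label{e:par}
\begin{gathered}
\Lambda=(1-\beta)\Id+\sum_i\mu_iP_WJ_i,\qquad
\Theta(\chi)=\ell^{\gamma+3}\sum_i\frac{M_{i,3}(\chi)}{3p_i^2}
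P_WD_iA_i^{-1}D_i^*,\\
\Psi(\chi)=\ell^{\gamma+2}\sum_i\frac{M_{i,1}(\chi)}{p_i}
\bigl(\psi_i(\chi)\nu_i-P_WJ_i\chi\bigr).
\end{gathered}
\end{equation}
The operator $\Lambda$ is symmetric, with eigenvalues at least
$1-\beta>0$.

\begin{theorem}\label{t:1}
In the setting of Problem~\ref{p:1}, let $\pi$ and $\ell$ be as in
Lemma~\ref{l:proc}. Then the following hold.
\begin{enumerate}
\item\label{t:1i}
$\norm{z-x_0}^2-\norm{x_n-x_0}^2=\ell n^{-\beta}+\Ot(n^{-3\beta/2})$.
\item\label{t:1ii} Almost surely,
$\prod_{j=n}^{n'-1}a_j=(1+o(1))\,n/n'$ as $n\to+\infty$, uniformly in
$n'>n$.
\item\label{t:1iii} $n^\beta(x_n-z)\Rightarrow\ell X+G$, where $X$
has law $\pi$, and $G$ is a Gaussian vector in $W$, independent of
$X$, with mean $\Lambda^{-1}\pi(\Psi)$ and (possibly singular)
covariance
\begin{equation}
\Sigma=\int_0^{+\infty}\exp(-t\Lambda)\,\pi(\Theta)\exp(-t\Lambda)\,dt.
\end{equation}
\end{enumerate}
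\end{theorem}

\begin{proof}
\ref{t:1i}: Set $U_n=(\gamma+1)e_n^{-(\gamma+2)}\norm{x_{n+1}-x_n}^2$.
By Lemma~\ref{l:fine}\ref{l:finei} and \eqref{e:chi},
\begin{equation}
\EE_nU_n=(\gamma+1)\sum_iM_{i,2}(\chi_n)/p_i+\Ot(n^{-\beta/2})
\quad\text{and}\quad\EE_nU_n^2=\Ot(n^{1-\beta}).
\end{equation}
Lemmas~\ref{l:avg}\ref{l:avgii} and \ref{l:mart}\ref{l:martii},
together with \eqref{e:ell}, give
$\sum_{j<n}U_j=n\ell^{-(\gamma+1)}+\Ot(n^{1-\beta/2})$. On the other
hand, $U_n\geq0$ and
$e_{n+1}^{-(\gamma+1)}-e_n^{-(\gamma+1)}=U_n(1+\Ot(n^{-\beta}))$.
Hence $e_n^{-(\gamma+1)}=n\ell^{-(\gamma+1)}+\Ot(n^{1-\beta/2})$,
which is the claim.

\ref{t:1ii}: Set $\varphi=\ell^{\gamma+1}\sum_i\theta_iM_{i,1}/p_i$.
By Lemma~\ref{l:fine}\ref{l:finei}, \eqref{e:chi}, and \ref{t:1i},
\begin{equation}\label{e:a}
\EE_n(1-a_n)=\varphi(\chi_n)/n+\Ot(n^{-1-\beta/2}).
\end{equation}
The same estimate holds for $-\EE_n\log a_n$. By \eqref{e:ell},
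$\pi(\varphi)=\sum_i\mu_i\theta_i=1$. Therefore
$\sum_n(\varphi(\chi_n)-1)/n$ converges, by
Lemma~\ref{l:avg}\ref{l:avgii} and summation by parts. Moreover
$\sum_n\EE_n(\log a_n)^2\leq C\sum_nv_n^{\gamma+2}<+\infty$. So
$\sum_n(\log a_n+1/n)$ converges a.s., and the claim follows.

\ref{t:1iii}: \emph{The component in $W$.} Set
$\hat w_n=n^\beta w_n=\Ot(1)$ and
\begin{equation}
\Phi=(\varphi-\beta)\Id+\ell^{\gamma+1}\sum_i(M_{i,1}/p_i)P_WJ_i .
\end{equation}
By \eqref{e:ell}, $\pi(\Phi)=\Lambda$. From
$w_{n+1}=a_n(w_n+\zeta_n)$, Lemma~\ref{l:fine}\ref{l:fineii},
\eqref{e:chi}, \eqref{e:a}, and \ref{t:1i}, we obtain
\begin{equation}\label{e:rec}
\hat w_{n+1}=\hat w_n+\frac{\Psi(\chi_n)-\Phi(\chi_n)\hat w_n}{n}
+N_n+\Ot(n^{-1-\beta/4}),
\end{equation}
where $N_n=\hat w_{n+1}-\EE_n\hat w_{n+1}$. By
Lemma~\ref{l:fine}\ref{l:finei} and \eqref{e:ibp} with $j=2$,
\begin{equation}\label{e:cov}
\norm{N_n}\leq Cn^\beta r_n^{3/2}=\Ot(n^{-\beta/2})\quad\text{and}\quad
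\EE_nN_nN_n^*=\Theta(\chi_n)/n+\Ot(n^{-1-\beta/2}).
\end{equation}
To remove $\chi_n$ from the drift, set
$S_n=n^{-1}\sum_{j<n}(\Phi(\chi_j)-\Lambda)$,
$S'_n=n^{-1}\sum_{j<n}(\Psi(\chi_j)-\pi(\Psi))$, and
\begin{equation}
\tilde w_n=(\Id+S_n)\hat w_n-S_n'-\Lambda^{-1}\pi(\Psi).
\end{equation}
By Lemma~\ref{l:avg}\ref{l:avgii}, $S_n$ and $S'_n$ are
$\Ot(n^{-\beta/2})$. Furthermore, $S_{n+1}$ is $\FF_n$-measurable and
$S_{n+1}-S_n=(\Phi(\chi_n)-\Lambda)/n+\Ot(n^{-1-\beta/2})$, and
likewise for $S'_n$. Hence \eqref{e:rec} becomes
\begin{equation}
\tilde w_{n+1}=(\Id-\Lambda/n)\tilde w_n+(\Id+S_{n+1})N_n
+\Ot(n^{-1-\beta/4}).
\end{equation}
Put $\Pi_{j,n}=\prod_{j<i<n}(\Id-\Lambda/i)=(j/n)^\Lambda(\Id+O(1/j))$,
whose norm is $O((j/n)^{1-\beta})$. Then
$\tilde w_n=\sum_{j<n}\Pi_{j,n}(\Id+S_{j+1})N_j+o(1)$ a.s. By
\eqref{e:cov}, the summands have $\FF_j$-measurable bounds whose
maximum tends to $0$. By \eqref{e:cov},
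Lemma~\ref{l:avg}\ref{l:avgii}, and summation by parts, the sum of
their conditional covariances converges a.s.\ to
$\int_0^1t^\Lambda\pi(\Theta)t^\Lambda\,dt/t=\Sigma$.
Lemma~\ref{l:mart}\ref{l:martiii} now yields $\hat w_n\Rightarrow G$.

\emph{The component in $V$, and independence.} By \eqref{e:chi} and
\ref{t:1i}, $n^\beta P_Vy_n-\ell\chi_n\to0$ a.s. It remains to show
that, for bounded $1$-Lipschitz functions $F$ on $W$ and $f$ on
$\XS$,
\begin{equation}\label{e:goal}
\EE\bigl(F(\hat w_n)f(\chi_n)\bigr)\to\EE F(G)\,\pi(f).
\end{equation}
Fix $T\geq1$, and set $\delta=(\ell n^{-\beta})^\gamma$ and
$\underline n=n-\lceil T/\delta\rceil=n-O(n^{1-\beta})$. By
\eqref{e:rec}, \eqref{e:cov}, and Lemma~\ref{l:mart}\ref{l:martiii}
with zero covariance, $\hat w_n-\hat w_{\underline n}\to0$ in
probability. For $\underline n\leq j\leq n$, set
$U_j=\mathcal P_{(n-j)\delta}f(\chi_j)$. The bound on the jump rate
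gives $|\partial_t^2\mathcal P_tf(\chi)|=|L^2\mathcal P_tf(\chi)|
\leq C\norm\chi^{2\gamma}$. Thus, by Lemma~\ref{l:avg}\ref{l:avgi}
and \ref{t:1i}, uniformly in $j<n$,
\begin{equation}
\EE_jU_{j+1}-U_j
=(e_j^\gamma-\delta)L\mathcal P_{(n-j-1)\delta}f(\chi_j)
+\delta\,\Ot(n^{-\beta/2})+\delta^2\,\Ot(1)
=\delta\,\Ot(n^{-\beta/2}).
\end{equation}
Hence $\sum_{\underline n\leq j<n}|\EE_jU_{j+1}-U_j|\to0$ a.s. Stop
$(U_j)$ at the first index $j$ whose term would bring this sum above
$1$. This is a stopping time, and it precedes $n$ with probability
tending to $0$. As $(U_j)$ is bounded, dominated convergence gives
$\EE(F(\hat w_{\underline n})(U_n-U_{\underline n}))\to0$. Finally,
$U_n=f(\chi_n)$, while $|U_{\underline n}-\pi(f)|\leq Ce^{-cT}$ by
Lemma~\ref{l:proc}\ref{l:proci}. Letting $n\to+\infty$ and then
$T\to+\infty$ proves \eqref{e:goal}.
\end{proof}

\begin{remark}\
\begin{enumerate}
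\item An iteration reads $x_{n+1}=(1-a_n)x_0+a_nx_n+b_nh_n$, where
$h_n$ is an inner normal to the sampled set. The anchoring weight
$1-a_n$ is zero at most iterations, and it can be negative.
Theorem~\ref{t:1}\ref{t:1ii} says that its cumulative effect is
nevertheless that of the sequence $1/n$. The constant $1$ comes from
the stationarity identity \eqref{e:ell}.
\item Since $e_n\leq Cr_n$, almost surely
$\liminf n^\beta\norm{x_n-z}>0$. The error in the iterates thus has
the order of the optimality gap, and not of its square root.
\item The theorem concerns one sample per iteration and no
relaxation, as in \cite[Section~5]{Mada26}. The block and relaxed
variants of \cite{Mada26} and degenerate contacts are not treated
here.
\end{enumerate}
\end{remark}

\section{Application to the estimation of the distance}\label{s:4}

\subsection{Extrapolation}

The number $\norm{x_n-x_0}$ underestimates $\dist(x_0,Z)$. Since the
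leading error is deterministic, Richardson extrapolation removes it,
and only $\gamma$ needs to be known. We compare the outcome with the
scenario approach \cite{Cala05}, which stores all the sampled sets
and projects onto their intersection.

\begin{corollary}\label{c:1}
In the setting of Problem~\ref{p:1},
\begin{equation}\label{e:rich}
\frac{2^\beta\norm{x_{2n}-x_0}^2-\norm{x_n-x_0}^2}{2^\beta-1}
=\dist^2(x_0,Z)+\Ot(n^{-3\beta/2}).
\end{equation}
If $\gamma>2$, the ratio of the error of this estimate to the error
of $\dist^2(x_0,\bigcap_{j<2n}Z_{k_j})$ tends to $0$ in probability.
\end{corollary}

\begin{proof}
Theorem~\ref{t:1}\ref{t:1i} gives \eqref{e:rich}. Fix
$\varepsilon>0$. With probability at least $1-C\varepsilon^\gamma$,
none of the $2n$ samples lies in some $K_i$ with
$\omega(k_j)\leq\varepsilon n^{-1/\gamma}$. For large $n$, every
sampled set then contains the ball with center $z$ and radius
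$c\varepsilon n^{-1/\gamma}$. So the error of the scenario value is
at least $c\varepsilon n^{-1/\gamma}$. Finally, $3\beta/2>1/\gamma$
when $\gamma>2$.
\end{proof}

The same threshold $\gamma=2$ appears when the sample maximum is
improved upon as an estimator of the endpoint of a distribution
\cite{Hall82}.

\subsection{Two active constraints}

When $q=2$, the space $\XS$ is a line and both $\pi$ and $\ell$ are
explicit.

\begin{proposition}\label{p:2}
Suppose that $q=2$, and set $\varpi_1(u)=\kappa_1(u/(2\mu_1))^\gamma$
and $\varpi_2(u)=\kappa_2((1-u)/(2\mu_2))^\gamma$. If $X$ has law
$\pi$, then $U=2\mu_1\psi_1(X)$ takes its values in $[0,1]$, and
\begin{equation}\label{e:two}
\PP(U\leq u)=\frac{\varpi_1(u)}{\varpi_1(u)+\varpi_2(u)},\qquad
\ell^{-(\gamma+1)}=\frac1{2\mu_1^2p_1}\int_0^1
\frac{\varpi_1(u)\varpi_2(u)}{\varpi_1(u)+\varpi_2(u)}\,du .
\end{equation}
\end{proposition}

\begin{proof}
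Set $U_t=2\mu_1\psi_1(X_t)=1-2\mu_2\psi_2(X_t)$. A point of type $1$
replaces $U_t$ by $\min\{U_t,2\mu_1\tau\}$, and a point of type $2$
replaces it by $\max\{U_t,1-2\mu_2\tau\}$. For $0<u<1$,
$\one_{[U_t\leq u]}$ is therefore a two-state Markov chain, which
enters state $1$ at rate $\varpi_1(u)$ and leaves it at rate
$\varpi_2(u)$. This gives the law of $U$. By \eqref{e:M},
$\pi(M_{1,1})=(2\mu_1)^{-1}\int_0^1\varpi_1(u)\PP(U>u)\,du$, and
\eqref{e:ell} gives $\ell$.
\end{proof}

\section{Application to Chebyshev centers}\label{s:5}

Let $N\geq2$, let $S\subset\RR^N$ be a nonempty compact set which is
the closure of its interior, and let $k$ be uniform on $S$. In
\cite[Section~5]{Mada26}, the smallest ball containing $S$ is
approximated by running Algorithm~\ref{a:1} with
\begin{equation}\label{e:cheb}
\HH=\RR^N\times\RR,\qquad
g\bigl((\mathsf c,\rho),k\bigr)=\norm{\mathsf c-k}-\rho,\qquad
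x_0=(0,-\alpha),
\end{equation}
where $\alpha>0$. Write $x_n=(\mathsf c_n,\rho_n)$ and
$z=(\mathsf c_*,\rho_*)$.

\begin{example}\label{ex:1}
Suppose that $S$ meets the sphere with center $\mathsf c_*$ and
radius $\rho_*$ in exactly $q\geq2$ affinely independent points
$o_i$, and that the multipliers are strictly positive. Here
$u_i=(\mathsf n_i,1)$, with $\mathsf n_i=(o_i-\mathsf c_*)/\rho_*$,
so (c) of Problem~\ref{p:1} holds. Condition (a) holds by compactness
whenever each $K_i$ is a neighborhood of $o_i$ in $S$. Condition (b)
holds, with constant densities, in the following cases.
\begin{enumerate}
\item\label{ex:1i} Near each $o_i$, $S$ is a $C^4$ domain whose
principal curvatures at $o_i$ exceed $1/\rho_*$. We use
$k=o_i+\xi-(\phi(\xi)+\eta)\mathsf n_i$, where
$\xi\perp\mathsf n_i$ and $\phi$ describes the boundary. Then
$\gamma=(N+1)/2$, and the error has order $n^{-2/(N+3)}$.
\item $S$ is a simple polytope. We use linear coordinates $\eta$
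along the $N$ edges issuing from $o_i$, each of which points strictly
into the ball. Then $\gamma=N$, the error has order $n^{-1/(N+1)}$,
and $\Sigma=0$.
\end{enumerate}
\end{example}

For ellipsoids, every quantity in Theorem~\ref{t:1} can be computed.
Let $\mathsf v_N$ be the volume of the unit ball of $\RR^N$.

\begin{corollary}\label{c:2}
In \eqref{e:cheb}, let $S$ be the ellipsoid centered at $0$ with
semi-axes $\lambda_1>\lambda_2\geq\dots\geq\lambda_N>0$ along the
coordinate axes. Set $\gamma=(N+1)/2$, $\beta=2/(N+3)$,
$R=\lambda_1+\alpha$, and
\begin{equation}
\kappa=\frac{\mathsf v_{N-1}}{\gamma\,\mathsf v_N\lambda_1}
\prod_{j=2}^N\sqrt{\frac{2\lambda_1}{\lambda_1^2-\lambda_j^2}},\quad
I_p=\int_0^1\frac{u^{\gamma+p}(1-u)^\gamma}{u^\gamma+(1-u)^\gamma}\,du,
\quad
\ell_0=\frac12\Bigl(\frac{R}{2\kappa I_0}\Bigr)^\beta .
\end{equation}
Then $\rho_n=\lambda_1-\ell_0n^{-\beta}+\Ot(n^{-3\beta/2})$ and
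$n^\beta\mathsf c_n\Rightarrow\ell_0\,(1-2U,G_2,\dots,G_N)$. The
variables $U,G_2,\dots,G_N$ are independent,
$\PP(U\leq u)=u^\gamma/(u^\gamma+(1-u)^\gamma)$ on $[0,1]$, and $G_j$
is a centered Gaussian variable with variance
\begin{equation}
\frac{4I_2}{(\gamma+1)(\gamma+2)I_0}\cdot
\frac{R\lambda_j^2}
{\lambda_1\bigl(R\lambda_1+(1-\beta)(\lambda_1^2-\lambda_j^2)\bigr)}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathsf e$ be the first basis vector. The point $(0,\lambda_1)$
is feasible, and its active normals are $u_1=(\mathsf e,1)$ and
$u_2=(-\mathsf e,1)$. Since $(0,\lambda_1)-x_0=(R/2)(u_1+u_2)$, this
point is $z$. We are in the situation of
Example~\ref{ex:1}\ref{ex:1i}, with $\mu_i=R/2$, $p_i=1$, and
$W=\mathsf e^\perp\times\{0\}$. Identify $W$ with the space of the
variable $\xi$. Expanding $g$ gives $\partial_\eta g=-1$ and, on $W$,
\begin{equation}
A_i=\diag\Bigl(\frac{\lambda_1^2-\lambda_j^2}{\lambda_1\lambda_j^2}\Bigr),
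\qquad\Gamma_i=-D_i=\frac{\Id}{\lambda_1},\qquad
J_i=\diag\Bigl(\frac{\lambda_1}{\lambda_1^2-\lambda_j^2}\Bigr).
\end{equation}
Hence
$\kappa_i=(\vol S)^{-1}\int(1-\scal{A_i\xi}\xi/2)_+\,d\xi=\kappa$.
Proposition~\ref{p:2} gives the law of $U$, $\ell=2R\ell_0$, and
$\ell X=\ell_0((1-2U)\mathsf e,-1)$. The expansion of $\rho_n$
follows from Theorem~\ref{t:1}\ref{t:1i}, since
$2R(\lambda_1-\rho_n)=e_n+r_n^2$ by \eqref{e:id}. The law of $w_n$ is
symmetric, so $G$ is centered. Finally,
$\pi(M_{i,3})=6\kappa R^{-\gamma-3}I_2/((\gamma+1)(\gamma+2))$. Thus
$\Lambda$ and $\pi(\Theta)$ are diagonal, with entries
\begin{equation}
\Lambda_j=1-\beta+\frac{R\lambda_1}{\lambda_1^2-\lambda_j^2}
\quad\text{and}\quad
\pi(\Theta)_j=\frac{8\ell_0^2RI_2}{(\gamma+1)(\gamma+2)I_0}\cdot
\frac{\lambda_j^2}{\lambda_1(\lambda_1^2-\lambda_j^2)},
\end{equation}
and $\Sigma=\diag(\pi(\Theta)_j/(2\Lambda_j))$.
\end{proof}

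For a planar ellipse, the rate is therefore $n^{-2/5}$. The rescaled
center has a compactly supported limit law along the major axis and a
Gaussian one along the minor axis. Corollary~\ref{c:2} also gives the
cost of a large parameter $\alpha$: asymptotically, the number of
iterations needed to reach a given accuracy in the radius is
proportional to $\lambda_1+\alpha$.

\end{document}
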